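\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}

\title{On Investment-Consumption with Regime-Switching\\ Time and Risk Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
We study a finite horizon investor whose discount rate and utility function are both set by the current state of a Markov chain. The excess return does not vanish, relative risk aversion lies between two positive constants, and relative prudence is bounded. We construct a subgame perfect strategy on every horizon in four cases: the marginal utilities of the regimes are comparable; all relative risk aversions are at most one; all but one are uniformly below one; or all are constant. The first case contains the model of Pirvu and Zhang with a general utility function. The strategy is also an exact Nash equilibrium among the regimes. It is the only exact equilibrium generated by a Borel feedback map with a well-posed wealth equation, a bounded investment proportion, and a consumption rate between positive constants. Finally, if two regimes differ only in their discount rates, consumption is higher in the more impatient one.

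\section{Introduction}

In Merton's problem \cite{Mer} a plan that is optimal today remains optimal tomorrow. This fails when the investor's criterion changes over time. Ekeland and Lazrak \cite{EL} and Ekeland and Pirvu \cite{EP} then replace optimality by subgame perfection: a deviation of duration $\epsilon$ must not gain more than $o(\epsilon)$.

Pirvu and Zhang \cite{PZ1} considered a regime-switching market in which the investor discounts the whole future at a rate determined by the current regime. Their main theorem concerns the existence of a subgame perfect strategy for one power utility. The later paper \cite{PZ2} corrects the equilibrium equations (see Remark \ref{rem:ode}) and states them for a general utility. Their solvability is assumed there, except for power and logarithmic utility. Neither paper proves that the equilibrium is unique. In \cite{SC} utility also depends on the regime, but on the regime at the date of consumption, so that the problem is time consistent.

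Two other lines of work are close to ours. Mbodji \cite{Mb} treats one general utility, with constant market coefficients and a deterministic discount function. He inverts the marginal value, as in \cite{KLS}, and solves a fixed point problem for the drift of its logarithm. We use the same scheme. In the general theory, the equilibrium equations were solved for uncontrolled volatility in \cite{Yong}, and with regime switching in \cite{Wei,MY}. L\"u, Ma and Wang \cite{LMW} allow controlled volatility when the costs depend on the initial time. They assume smooth bounded data, compact controls and uniform ellipticity, and prove uniqueness among H\"older continuous feedback maps. Degenerate problems with bounded data and compact controls are studied in \cite{LMW2}. These hypotheses exclude the present model.

We improve the theorem of \cite{PZ1} in three ways, under Assumptions \ref{as:mu}, \ref{as:U} and \ref{as:cases} below.

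First, the utility need not be a power, and each regime may have its own. In \cite{Mb} the unknown part of the drift is an average of discount rates, so it is bounded from the outset. Here it is a ratio of marginal values in different regimes, and the underlying marginal utilities may have an unbounded ratio. The main step in the existence proof is a bound on this drift for an arbitrary horizon.

Second, the equilibrium is exact. Think of each regime as a self who controls wealth while that regime lasts; selves with exponential lifetimes appear in Harris and Laibson \cite{HL}. No self gains from any admissible change of her own decisions, however long it lasts.

Third, the exact equilibrium is unique in a class of Borel feedback maps. A competing map may be discontinuous and may hold no stock, and nothing is assumed about the regularity of its values. This matters because discontinuous policies produce multiple equilibria in other time-inconsistent saving models \cite{KS}. The proof rests on a total variation estimate for the occupation measure of a possibly degenerate It\^o process. That estimate adapts the $H^{-1}$, or duality, method known from reaction-diffusion systems \cite{PS}.

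We also prove that, with two regimes differing only in their discount rates, the higher rate gives the higher consumption. For power utility this was supported in \cite{PZ1,PZ2} only by numerical experiments.

Section 2 sets up the model and Section 3 states the main result. Section 4 compares consumption across regimes. The proofs are collected in the appendix.

\section{The Model}

\subsection{The Financial Market}

Fix $T<\infty$. Let $W$ be a Brownian motion and $J$ an independent Markov chain on a finite set $\cS$, with generator $[\lambda_{ij}]$. Put $\lambda_i=-\lambda_{ii}$. We use the completed filtration of $(W,J)$. A bank account pays the rate $r(t,J(t))$, and a stock follows
\[
dS(t)=S(t)\big[(r+\mu)(t,J(t))\,dt+\sigma(t,J(t))\,dW(t)\big].
\]
The functions $r>0$, $\sigma>0$ and $\mu$ are deterministic and continuous in $t$. Write $\theta_i(t)=\mu(t,i)/\sigma(t,i)$ and $a_i=\theta_i^2/2$.

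\begin{assumption}\label{as:mu}
$\mu(t,i)\neq0$ for all $t\in[0,T]$ and $i\in\cS$.
\end{assumption}

\subsection{Investment-consumption strategies and wealth processes}

A strategy $u=(\pi,c)$ specifies the amount in the stock and the flow of consumption. Wealth satisfies
\begin{equation}\label{wealth}
dX(s)=\big[r(s,J(s))X(s)+\mu(s,J(s))\pi(s)-c(s)\big]ds+\sigma(s,J(s))\pi(s)\,dW(s).
\end{equation}

\begin{definition}
A progressively measurable strategy, started from $X(t)=x>0$ and $J(t)=i$, is \emph{admissible} if $X>0$, $c>0$ and
\[
\sup_{t\le s\le T}\E\big[(|\pi|+c+c^{-1}+X+X^{-1})^n(s)\big]<\infty\quad\text{for all }n\ge1.
\]
\end{definition}

\begin{definition}\label{def:fb}
A \emph{feedback map} is a Borel map $F=(F_1,F_2):[0,T]\times(0,\infty)\times\cS\to\R\times(0,\infty)$ with two properties. The functions $F_1/x$ and $\log(F_2/x)$ are bounded. With $J$ frozen at any state $i$, equation \eqref{wealth} with $u(s)=F(s,X(s),i)$ has a pathwise unique positive strong solution from every $(t,x)$.
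\end{definition}

We call this solution the \emph{frozen wealth}. Well-posedness implies that it is strong Markov, with a law that is Borel in $(t,x)$ \cite[Chapter 6]{SV}. Pasting frozen wealth processes at the jumps of $J$ gives an admissible strategy, which we also denote by $F$.

\subsection{The discount rates and the utilities}

Self $k\in\cS$ has a discount rate $\rho_k>0$ and a utility $U_k$. Put $R_k(x)=-xU_k''(x)/U_k'(x)$.

\begin{assumption}\label{as:U}
Each $U_k$ is $C^3$ on $(0,\infty)$ with $U_k'>0$. For some $R\ge1$ and all $k,x$,
\[
1/R\le R_k(x)\le R,\qquad x^2|U_k'''(x)|\le R\,U_k'(x).
\]
\end{assumption}

Write $I_k=(U_k')^{-1}$ and $\omega_k(x)=xU_k'(x)$. We shall often use the consequences
\begin{equation}\label{doubling}
L^{1/R}\le\frac{U_k'(x)}{U_k'(Lx)}\le L^R\quad(L\ge1),\qquad
-\Big(\frac xc\Big)^R\le\frac{U_k(c)-U_k(x)}{\omega_k(x)}\le\frac cx .
\end{equation}

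\begin{assumption}\label{as:cases}
At least one of the following holds.
\begin{enumerate}
\item[(i)] $U_k'/U_j'$ is bounded for all $k,j$.
\item[(ii)] $R_k(x)\le1$ for all $k,x$.
\item[(iii)] $\sup_xR_k(x)<1$ for all $k$, with at most one exception.
\item[(iv)] $U_k(x)=x^{\gamma_k}/\gamma_k$ with arbitrary $\gamma_k<1$, where $\gamma_k=0$ means $U_k=\log$.
\end{enumerate}
\end{assumption}

If only the discount rate switches, as in \cite{PZ1,PZ2}, then (i) holds automatically. Every finite positive combination of power utilities satisfies Assumption \ref{as:U}. The pair $U_0(x)=x^{1/2}+x^{1/3}$, $U_1(x)=\log x-x^{-4}$ is an example of (iii).

\subsection{The Risk Criterion}

Let $\E_t^{x,i}$ denote expectation given $X(t)=x$ and $J(t)=i$. Self $k$ assigns to a strategy $u$ the value
\[
\Theta^k(t,x,i,u)=\E_t^{x,i}\Big[\int_t^Te^{-\rho_k(s-t)}U_k(c(s))\,ds+e^{-\rho_k(T-t)}U_k(X(T))\Big].
\]
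In regime $i$ the investor uses $\Theta^i$. Her criterion therefore changes when $J$ jumps.

\section{The Main Result}

\subsection{The subgame perfect trading strategies}

For an admissible $u$, let $u\oplus_\epsilon F$ follow $u$ on $[t,t+\epsilon]$ and afterwards apply $F$ to the current wealth. The first notion below is that of \cite{EP,PZ1}.

\begin{definition}
A feedback map $F$ is \emph{subgame perfect} if, for all $t<T$, $x$, $i$ and all admissible $u$,
\[
\liminf_{\epsilon\downarrow0}\frac{\Theta^i(t,x,i,F)-\Theta^i(t,x,i,u\oplus_\epsilon F)}{\epsilon}\ge0 .
\]
It is an \emph{exact equilibrium} if $\Theta^i(t,x,i,F)\ge\Theta^i(t,x,i,u)$ for all $(t,x,i)$ and all admissible $u$ such that $u(s)=F(s,X(s),J(s))$ whenever $J(s)\ne i$.
\end{definition}

\subsection{The value function}

We need the value $v^k(t,x,i)$ of the equilibrium to every self $k$ in every regime $i$. With all functions evaluated at $(t,x,i)$, set
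\[
H^k(t,x,i;\pi,c)=(rx+\mu\pi-c)v^k_x+\tfrac12\sigma^2\pi^2v^k_{xx}+U_k(c).
\]
The equilibrium system is
\begin{gather}
v^k_t+H^k\big(t,x,i;\bar F(t,x,i)\big)+\sum_{j\in\cS}\lambda_{ij}v^k(t,x,j)-\rho_kv^k=0,\qquad v^k(T,x,i)=U_k(x),\label{sys}\\
\bar F_1(t,x,i)=-\frac{\mu(t,i)\,v^i_x(t,x,i)}{\sigma^2(t,i)\,v^i_{xx}(t,x,i)},\qquad
\bar F_2(t,x,i)=I_i\big(v^i_x(t,x,i)\big).\label{Fbar}
\end{gather}
For two regimes and one utility this is the system of \cite{PZ2}. Below, $f\asymp g$ means that $f/g$ lies between two positive constants. Polynomial growth refers to both $x$ and $1/x$.

\begin{lemma}\label{lem:value}
Under Assumptions \ref{as:mu}, \ref{as:U} and \ref{as:cases}, system \eqref{sys}--\eqref{Fbar} has a continuous solution of polynomial growth, of class $C^{1,2}$ for $t<T$, with
\begin{equation}\label{bounds}
v^k_x\asymp U_k'(x),\qquad |xv^k_{xx}|\le CU_k'(x),\qquad -xv^i_{xx}(t,x,i)\asymp U_i'(x).
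\end{equation}
The function $Z_i(t,x)=-\log v^i_x(t,x,i)$ is $C^{1,2}$ for $t<T$, with $\partial_tZ_i$ and $x^2\partial_x^2Z_i$ bounded. Moreover, $\bar F$ is a feedback map. If $\bar X$ is its wealth, then during regime $i$ the process $\bar\xi(s)=Z_i(s,\bar X(s))$ satisfies
\begin{equation}\label{Zsde}
d\bar\xi(s)=\beta_i(s,\bar\xi(s))\,ds+\theta_i(s)\,dW(s),
\end{equation}
where $\beta_i$ is bounded and uniformly Lipschitz in its second argument.
\end{lemma}

The proof is in Appendix A. We can now state the main theorem.

\begin{theorem}\label{main}
Let Assumptions \ref{as:mu}, \ref{as:U} and \ref{as:cases} hold, let $T<\infty$ be arbitrary, and let $\bar F$ be given by Lemma \ref{lem:value}.
\begin{enumerate}
\item[(a)] $\bar F$ is an exact equilibrium and is subgame perfect.
\item[(b)] Let a feedback map $F$ be an exact equilibrium. Then, from every $(t,x,i)$, the maps $F$ and $\bar F$ generate the same wealth process, and the same investment and consumption $ds\otimes d\PP$-almost everywhere.
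\item[(c)] The conclusion of (b) also holds if $F$ is a continuous subgame perfect feedback map whose values $\Theta^k(\cdot,\cdot,i,F)$ are $C^{1,2}$, with derivatives of polynomial growth.
\end{enumerate}
\end{theorem}

The proof is in Appendix B.

\begin{remark}
Assumption \ref{as:cases} is used only to obtain Lemma \ref{lem:value}. We do not know whether it can be removed. The proof of (b) uses only deviations that end at the first regime switch. Uniqueness therefore also holds in the game in which every switch brings a new player.
\end{remark}

\subsection{Power and Logarithmic Utilities}

In case (iv) the solution satisfies $v^k_x(t,x,i)=g^k_i(t)x^{\gamma_k-1}$, and
\[
\bar F_1(t,x,i)=\frac{\mu(t,i)\,x}{\sigma^2(t,i)(1-\gamma_i)},\qquad
\bar F_2(t,x,i)=\ell_i(t)x,\qquad \ell_i=(g^i_i)^{1/(\gamma_i-1)}.
\]
Here $g^k_i(T)=1$ and
\begin{equation}\label{ode}
\dot g^k_i+\Big[\gamma_k\Big(r(t,i)+\frac{\theta_i^2}{1-\gamma_i}-\frac{(1-\gamma_k)\theta_i^2}{2(1-\gamma_i)^2}-\ell_i\Big)-\rho_k\Big]g^k_i+\sum_{j}\lambda_{ij}g^k_j+\ell_i^{\gamma_k}=0 .
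\end{equation}
In this case Lemma \ref{lem:value} and Theorem \ref{main}(a) do not need Assumption \ref{as:mu}.

\begin{remark}\label{rem:ode}
For a common exponent, \eqref{ode} differs from the system in \cite{PZ1}. There the equation for $g^i_i$ contains $g^j_j$ in place of $g^i_j$, although self $i$ keeps her own discount rate when she evaluates what follows a switch. Logarithmic utility shows the difference. Put
\begin{equation}\label{alpha}
\alpha_k(t)=\int_t^Te^{-\rho_k(s-t)}ds+e^{-\rho_k(T-t)} .
\end{equation}
Any linear feedback map is worth $\alpha_i(t)\log x$ plus a term free of $x$ to self $i$. The equilibrium consumption rate is thus $1/\alpha_i(t)$, whereas the rate in \cite{PZ1} depends on the generator. The partial differential equations in \cite{PZ2} have the correct coupling. Substituting the power form into them gives \eqref{ode}; the consumption term printed in equation (4.37) of the arXiv version of \cite{PZ2} is different.
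\end{remark}

\section{Consumption versus Discount Rate}

\begin{lemma}\label{lem:mono}
Let $\cS=\{0,1\}$ and let Assumptions \ref{as:mu} and \ref{as:U} hold. Suppose that $U_0=U_1$, that $r,\mu,\sigma$ do not depend on the regime, and that $\rho_0>\rho_1$. Then, for any generator,
\[
\bar F_2(t,x,0)>\bar F_2(t,x,1)\qquad\text{for all }t<T,\ x>0 .
\]
\end{lemma}

The proof is in Appendix C. A numerical example in \cite{PZ2} indicates that the inequality can be reversed when the interest rate also switches.

\section{Appendix}

\subsection*{A linear parabolic equation}

A \emph{weight} is a positive function $\omega$ on $\R$ with $\log\omega$ Lipschitz. Put $\|f\|=\sup|f|/\omega$. On $[t_0,T]\times\R$ consider
\begin{equation}\label{lin}
f_t+a(t)f_{zz}+\beta(t,z)f_z-\kappa(t)f+g=0,\qquad f(T)=\varphi .
\end{equation}
Here $a>0$, $\kappa$ and $\beta$ are continuous, and $|\beta|\le K$ with $K\ge1$. The functions $g,g_z,\varphi,\varphi',\varphi''$ are continuous and of exponential growth. We consider distributional solutions for which $f$ and $f_z$ are continuous and of exponential growth. In the next lemma $C$ depends only on $T$, bounds for $a,1/a,\kappa$, and the Lipschitz constant of $\log\omega$. The constant $C_K$ may also depend on $K$.

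\begin{lemma}\label{lem:lin}
Equation \eqref{lin} has a unique solution, and the following hold.
\begin{enumerate}
\item[(a)] $\|f_z(t)\|\le C_K\big(\|\varphi'\|+\int_t^T\|g_z(s)\|ds\big)$. The analogous bound holds for the norm $\|f\|+\|f_z\|$.
\item[(b)] If $g_z,\varphi'\ge0$, then $f_z\ge0$. If $g_z,\varphi'\ge\omega$, then $f_z\ge\omega/(CK^2)$.
\item[(c)] If $|f|,|g|,|\varphi'|\le\omega$, then $|f_z|\le CK\omega$.
\item[(d)] If $|g_z|,|\varphi'|,|\varphi''|\le\omega$, then $f_z/\omega$ is H\"older continuous in $(t,z)$, with exponent $1/4$ and constant $C_K$. If also $\beta$ is uniformly H\"older in $z$, then $f$ is $C^{1,2}$ for $t<T$ and $f_{zz}/\omega$ is bounded.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P_{t,s}$ be $e^{-\int_t^s\kappa}$ times convolution with the centered Gaussian density of variance $2\int_t^sa$. Then $P_{t,s}\omega\asymp\omega$ and $\|\partial_zP_{t,s}\phi\|\le C(s-t)^{-1/2}\|\phi\|$. Equation \eqref{lin} is equivalent to Duhamel's formula $f(t)=P_{t,T}\varphi+\int_t^TP_{t,s}(\beta f_z+g)ds$. Thus $m=f_z$ solves
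\begin{equation}\label{volt}
m(t)=P_{t,T}\varphi'+\int_t^T\partial_zP_{t,s}(\beta m+g)(s)\,ds .
\end{equation}
This Volterra equation has an integrable kernel, so its Neumann series converges. This gives existence, uniqueness and (a). Part (d) consists of the standard estimates for heat potentials \cite[Chapter 1]{Fr}, applied first with $\beta m/\omega$ bounded and then with $\beta m/\omega$ H\"older in $z$.

If $\beta$ is smooth in $z$ with bounded derivatives, then $m_t+am_{zz}+\beta m_z+(\beta_z-\kappa)m+g_z=0$. The Feynman--Kac formula then gives the first claim in (b). For general $\beta$, mollify and pass to the limit in the Neumann series.

Let $h=\epsilon K^{-2}$, with $\epsilon$ small and independent of $K$. On an interval of length $h$, the operator acting on $m$ in \eqref{volt} has norm at most $C\sqrt\epsilon$. Suppose $t+h\le T$. By positivity, $m$ dominates the solution on $[t,t+h]$ with zero terminal value and $g_z=\omega$. At time $t$ that solution is at least $(1/C-C\sqrt\epsilon)h\omega$. If $t+h>T$, compare instead with terminal value $\omega$ and no source. This proves (b).

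In (c), $N=\sup_t\|m(t)\|$ is finite by \eqref{volt}. Duhamel's formula on $[t,(t+h)\wedge T]$ gives $N\le Ch^{-1/2}+C\sqrt h\,(KN+1)$. Hence $N\le CK$.
\end{proof}

We also record a formula obtained by conditioning on the first jump of $J$. Suppose that a strategy starts in regime $i$ and follows one feedback map until that jump, with frozen wealth $X$ and consumption $c$. Suppose that it then follows a feedback map with values $w^k$. Its value to self $k$ is
\begin{equation}\label{first}
\E\Big[\int_t^Te^{-(\rho_k+\lambda_i)(s-t)}\Big(U_k(c(s))+\sum_{j\ne i}\lambda_{ij}w^k(s,X(s),j)\Big)ds+e^{-(\rho_k+\lambda_i)(T-t)}U_k(X(T))\Big].
\end{equation}

\subsection*{A\quad Proof of Lemma \ref{lem:value}}

Steps 1--7 treat cases (i)--(iii), and Step 8 treats case (iv). Put $c_i(z)=I_i(e^{-z})$. By Assumption \ref{as:U}, $c_i/R\le c_i'\le Rc_i$ and $|c_i''|\le Cc_i$.

\medskip\noindent{\bf Step 1. A truncated fixed point.}
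Fix $K\ge1$. In this step constants may depend on $K$. Let $\mathcal B$ be the set of families of continuous functions $b_i:[0,T]\times\R\to[0,K]$, with locally uniform convergence. For $b\in\mathcal B$ set
\[
\beta_i=r(t,i)+a_i-\rho_i-\lambda_i+b_i,\qquad \cL_i=\partial_t+a_i\partial_z^2+\beta_i\partial_z ,
\]
and solve
\begin{equation}\label{Y}
\cL_iY_i-2a_i\partial_zY_i-r(t,i)Y_i+c_i=0,\qquad Y_i(T)=c_i .
\end{equation}
Lemma \ref{lem:lin} gives $|Y_i|\le Cc_i$ and $\partial_zY_i\asymp c_i$. Integrating from $-\infty$, we get $Y_i\asymp c_i$. So $Y_i(t,\cdot)$ maps $\R$ onto $(0,\infty)$, and we call its inverse $Z_i(t,\cdot)$.

Let $\varphi(t,c)$ be a finite sum of terms, each a continuous function of $t$ times some $U_k(c)$ or a power of $c$. Consider the linear system
\begin{equation}\label{f}
\cL_if_i-\lambda_if_i+\sum_{j\ne i}\lambda_{ij}f_j(t,z_{ij})+\varphi(t,c_i)=0,\qquad f_i(T)=\varphi(T,c_i),
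\end{equation}
where $z_{ij}(t,z)=Z_j(t,Y_i(t,z))$. We have $c_j(z_{ij})\asymp c_i(z)$ and $\partial_zz_{ij}\asymp1$. Hence the coupling is bounded, on functions and on their derivatives, for the weights $\omega\circ c_i$ whenever $\log\omega(x)$ is Lipschitz in $\log x$. It also preserves monotonicity in $z$. By Lemma \ref{lem:lin}(a), iteration on the coupling term converges to the unique solution of \eqref{f}. Define the linear operator $\cV\varphi(t,x,i)=f_i(t,Z_i(t,x))$. Lemma \ref{lem:lin}(b), applied to the iterates, shows that
\begin{equation}\label{order}
\partial_c\varphi\ge0\text{ on }[t,T]\times(0,\infty)\quad\Longrightarrow\quad\partial_x\cV\varphi(t,\cdot,\cdot)\ge0 .
\end{equation}

Set $v^k=e^{\rho_kt}\cV\varphi^k$, where $\varphi^k(t,c)=e^{-\rho_kt}U_k(c)$. Apply Lemma \ref{lem:lin}(a),(b) with the weights $\omega_k\circ c_i$, together with Gronwall's inequality. We obtain $\partial_zf_i\asymp\omega_k\circ c_i$, and so $v^k_x\asymp U_k'$. Thus
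\[
\Phi_i(b)(t,z)=e^z\sum_{j\ne i}\lambda_{ij}\,v^i_x(t,Y_i(t,z),j)
\]
is nonnegative and bounded, uniformly in $b\in\mathcal B$.

By Lemma \ref{lem:lin}(d), the functions $\partial_zY_i/c_i$ and $\partial_zf_i/(\omega_k\circ c_i)$ are uniformly H\"older. It follows that $\log Y_i$ and $z_{ij}$ are Lipschitz in $z$ and H\"older in $t$. Therefore $\Phi(b)$ is H\"older, uniformly in $b$. The same bounds show that $\Phi$ is continuous. Indeed, if $b^n\to b$, the solutions and their $z$-derivatives converge locally uniformly along subsequences, and uniqueness for \eqref{Y} and \eqref{f} identifies the limits. The Schauder--Tychonoff theorem now gives $b\in\mathcal B$ with $b=\min\{K,\Phi(b)\}$. Fix such a $b$.

Since $b$ is H\"older, Lemma \ref{lem:lin}(d) shows that $Y_i$, $Z_i$ and $\cV\varphi$ are $C^{1,2}$ for $t<T$, with
\[
|\partial_tY_i|+|\partial_z^2Y_i|\le Cc_i,\qquad |\partial_tZ_i|+|x^2\partial_x^2Z_i|\le C,\qquad |xv^k_{xx}|\le CU_k' .
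\]
In particular $b$ is Lipschitz in $z$. Define
\begin{equation}\label{Fz}
\bar F(t,Y_i(t,z),i)=\big(\theta_i(t)\,\partial_zY_i(t,z)/\sigma(t,i),\ c_i(z)\big).
\end{equation}
Then $\bar F_1/x$ and $\log(\bar F_2/x)$ are bounded and Lipschitz in $\log x$, so $\bar F$ is a feedback map. It\^o's formula and \eqref{Y} give \eqref{Zsde}. The chain rule turns \eqref{f} into \eqref{sys}. With $\bar c$ the consumption under $\bar F$, It\^o's formula also gives
\begin{equation}\label{FK}
\cV\varphi(t,x,i)=\E_t^{x,i}\Big[\int_t^T\varphi(s,\bar c(s))\,ds+\varphi(T,\bar X(T))\Big].
\end{equation}

\medskip\noindent{\bf Step 2. Reduction to a bound on $b$.}
Suppose that $b=\Phi(b)$ on $[t_0,T]$, and let
\[
D=\partial_z\big[v^i(t,Y_i(t,z),i)\big]-e^{-z}\partial_zY_i .
\]
Differentiate \eqref{Y} and \eqref{f} in $z$. On $[t_0,T]$, each of the two terms in $D$ is a distributional solution $m$ of
\[
m_t+a_im_{zz}+(\beta_im)_z-(\rho_i+\lambda_i)m=-e^{-z}\big(c_i'+b_i\,\partial_zY_i\big),\qquad m(T)=e^{-z}c_i' .
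\]
So $D$ solves the homogeneous form of \eqref{volt}, and $D=0$. Hence $v^i_x(t,x,i)=e^{-Z_i(t,x)}$. This gives the last bound in \eqref{bounds} and shows that \eqref{Fz} is \eqref{Fbar}. All claims of the lemma thus hold on $[t_0,T]$.

We prove below that in this situation
\begin{equation}\label{goal}
b\le K_0\text{ on }[t_0,T],\quad\text{with $K_0$ independent of $K$ and $t_0$.}
\end{equation}
This suffices. Choose $K>\max\{K_0,\max_i\lambda_i\}$. Since $\Phi_i(b)(T,\cdot)=\lambda_i$ and $\Phi(b)$ is uniformly continuous, the truncation is inactive near $T$. By \eqref{goal} and uniform continuity, the largest interval $[t_0,T]$ on which it is inactive has $t_0=0$.

In Steps 3--7 all times lie in $[t_0,T]$, and \emph{constants do not depend on $K$ or $t_0$}.

\medskip\noindent{\bf Step 3. An upper bound on consumption, and case (i).}
In \eqref{Y} treat $c_i+b_i\partial_zY_i\ge0$ as a source. The Feynman--Kac formula gives
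\begin{equation}\label{cupper}
Y_i\ge c_i/C,\qquad\text{and hence}\qquad \bar F_2\le Cx,\qquad v^i_x(t,x,i)\ge U_i'(x)/C .
\end{equation}
Let $q_i=Y_i/c_i$ and $A(t)=\max_i\sup_{[t,T]\times\R}q_i$. This number is finite by Step 1, and it is at least $1$.

Assume (i). Apply \eqref{order} to $C\varphi^j-\varphi^i$. We get $v^i_x(t,x,j)\le Cv^j_x(t,x,j)\le CU_i'(x/A(t))$. At $x=Y_i(t,z)$ we have $e^{-z}=U_i'(x/q_i)$, so \eqref{doubling} yields
\begin{equation}\label{bA}
b_i\le C\,(A(t)/q_i)^R .
\end{equation}
Let $\tilde\cL_i=\cL_i+2a_i(c_i'/c_i-1)\partial_z$. By \eqref{Y} and \eqref{cupper}, $\tilde\cL_iq_i\ge-C(1+b_i)q_i$. Convexity of $q\mapsto q^R$ and \eqref{bA} give $\tilde\cL_i(q_i^R)\ge-CA(t)^R$. The operator has bounded coefficients and no zeroth order term, and $q_i$ is bounded. The maximum principle therefore gives $A(t)^R\le1+C\int_t^TA(s)^Rds$. Hence $A\le C$, and \eqref{goal} follows from \eqref{cupper} and \eqref{bA}.

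\medskip\noindent{\bf Step 4. A lower bound on consumption in cases (ii) and (iii).}
Put $A_i=\sup q_i$ and $A=\max_iA_i$. With $\alpha_k$ from \eqref{alpha}, let
\[
M_k(t)=\sup_{x,j}\frac{|v^k(t,x,j)-\alpha_k(t)U_k(x)|}{\omega_k(x)},\qquad M_k=\sup_tM_k(t).
\]
These numbers are finite by \eqref{FK} and \eqref{doubling}. We claim that
\begin{equation}\label{AM}
A\le C\quad\text{and}\quad M_k\le C\text{ for all }k .
\end{equation}
We start with three estimates.

First, $v^i(t,\cdot,i)$ is concave, so
\[
U_i'(\bar F_2(t,x,i))\le\frac2x\big[v^i(t,x,i)-v^i(t,x/2,i)\big]\le C(1+M_i)U_i'(x).
\]
By \eqref{doubling},
\begin{equation}\label{AfromM}
A_i\le C(1+M_i)^R .
\end{equation}

Second, let $d\Xi=-\Xi(r\,ds+\theta_{J(s)}dW)$ with $\Xi(t)=1$. The process $\Xi\bar X+\int_t^\cdot\Xi\bar c\,ds$ is a positive local martingale, so its expectation is at most $x$. For $y=U_k'(x)\Xi$ and any $c>0$,
\[
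U_k(c)-U_k(x)\le yc+U_k(I_k(y))-U_k(x)\le yc+\omega_k(x)(1+\Xi^{-R}).
\]
Hence $v^k-\alpha_kU_k\le C\omega_k$. Only a lower bound on $v^k$ is still needed.

Third, suppose that $J=j$ on $[\tau,s]$. The drift in \eqref{Zsde} is at least $-C$, since $b_j\ge0$. Together with \eqref{cupper} this gives
\begin{equation}\label{spell}
\min\{\bar X(s),\bar c(s)\}\ge\frac{\zeta\,\bar X(\tau)}{A_j},\qquad
\zeta=\frac1C\exp\Big(-2R\sup_{t\le s'\le T}\Big|\int_t^{s'}\theta_{J}\,dW\Big|\Big)\le1 .
\end{equation}
Every negative moment of $\zeta$ is bounded by a constant. The same estimate holds for the frozen wealth.

\emph{Case (ii).} Here $\omega_k$ is nondecreasing, so $U_k(c)-U_k(x)\ge-\omega_k(x)\log^+(x/c)$. If $J$ jumps $N$ times in $[t,T]$, then \eqref{spell} gives $\min\{\bar X,\bar c\}\ge x(\zeta/A)^{N+1}$. Since $\E N^2\le C$, we get $M_k\le C(1+\log A)$. By \eqref{AfromM}, $A\le C(1+\log A)^R$. This proves \eqref{AM}.

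\emph{Case (iii).} If $R_j\le1-\delta$, then $U_j(x)-U_j(0+)\le\omega_j(x)/\delta$. Hence $M_j\le C$ and $A_j\le C$. It remains to treat the exceptional self $k$, if there is one.

For $j\ne k$, the value $v^k(t,x,j)$ is given by \eqref{first}, with $\bar F$ used throughout. For $j=k$, it is at least the value of using $(\pi,c)=(0,X)$ until the first jump and $\bar F$ afterwards. This follows from Theorem \ref{main}(a), whose proof applies on $[t_0,T]$ by Step 2. In both situations the frozen wealth and consumption are at least $\zeta'x$, where $\zeta'\le1$ has bounded negative moments. By monotonicity and \eqref{doubling},
\[
v^k(s,X(s),l)\ge v^k(s,\zeta'x,l)\ge\alpha_k(s)U_k(x)-C(1+M_k(s))(\zeta')^{-R}\omega_k(x).
\]
Likewise $U_k(\zeta'x)\ge U_k(x)-(\zeta')^{-R}\omega_k(x)$. In \eqref{first} the terms containing $U_k(x)$ add up to $\alpha_k(t)U_k(x)$. Hence $M_k(t)\le C+C\int_t^TM_k(s)ds$. Gronwall's inequality and \eqref{AfromM} prove \eqref{AM}.

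\medskip\noindent{\bf Step 5. A modulus of continuity for $\log Y_i$.}
Let $w(t,z)=v^i(t,Y_i,i)-e^{-z}Y_i$ and $\kappa=\rho_i+\lambda_i$. Then $w_z=e^{-z}Y_i$, and \eqref{sys} becomes
\[
w_t+a_iw_{zz}+(a_i+r-\kappa)w_z-\kappa w+U_i(c_i)-e^{-z}c_i+\sum_{j\ne i}\lambda_{ij}v^i(t,Y_i,j)=0 .
\]
Fix $z_0$, and put $x_0=c_i(z_0)$ and $\tilde w=(w-\alpha_iU_i(x_0))/\omega_i(x_0)$. Use \eqref{cupper}, \eqref{AM} and $\dot\alpha_i=\rho_i\alpha_i-1$. On $|z-z_0|\le2$ they bound $\tilde w$, $\tilde w_z$, $\tilde w_t+a_i\tilde w_{zz}$ and $\tilde w_{zz}(T,\cdot)$ by a constant.

Multiply $\tilde w$ by a cutoff in $z$ and apply the heat potential estimate used in Lemma \ref{lem:lin}(d). It shows that $\tilde w_z=e^{z_0-z}Y_i/x_0$ is uniformly H\"older on $|z-z_0|\le1$. As $\tilde w_z\asymp1$ there, $\log Y_i$ has a modulus of continuity in $(t,z)$ that does not depend on $K$ or $t_0$.

\medskip\noindent{\bf Step 6. Moments of wealth.}
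Start from $x=Y_i(t,z)$ in regime $i$. Let $\tau$ be the minimum of $(t+h)\wedge T$, the first jump of $J$, and the exit time of $\bar X$ from $(x/e,ex)$. Since $b_i\ge0$,
\[
\bar X(\tau)\ge Y_i\Big(\tau,\,z-Ch-\Big|\int_t^\tau\theta_i\,dW\Big|\Big).
\]
By Step 5, $\E(1-\bar X(\tau)/x)^+\to0$ as $h\to0$. From $\E[\Xi(\tau)\bar X(\tau)]\le x$ we also get $\E[\bar X(\tau)/x-1]\le e\,\E|\Xi(\tau)-1|\to0$. Hence $\E|\bar X(\tau)/x-1|\to0$. A jump of $J$ before $t+h$ has probability at most $Ch$. So the probability that $\bar X$ leaves $(x/e,ex)$ before $t+h$ tends to zero. All these limits are uniform in the starting point, $K$ and $t_0$.

Let $\tau_1<\tau_2<\cdots$ be the successive times at which $\log\bar X$ has moved by one, set to $\infty$ if this does not happen by $T$. Given $\epsilon>0$, choose $h$ so that the exit probability is at most $\epsilon$, and choose $p$ with $e^{-ph}\le\epsilon$. Then $\E e^{-p(\tau_1-t)}\le2\epsilon$. The strong Markov property gives $\PP(\tau_m\le T)\le e^{pT}(2\epsilon)^m$. Since $\epsilon$ is arbitrary,
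\begin{equation}\label{moments}
\E_t^{x,i}\sup_{t\le s\le T}\bar X(s)^q\le C_qx^q\qquad\text{for every }q\in\R .
\end{equation}

\medskip\noindent{\bf Step 7. The bound on $b$ in cases (ii) and (iii).}
Let $B=1+\sup b$, the supremum being over $[t_0,T]\times\R\times\cS$. For $q\ne0$ let $\varphi_q(c)=c^q/q$. Since $\bar c\asymp\bar X$, \eqref{FK} and \eqref{moments} give $|\cV\varphi_q|\le C_qx^q$. Apply Lemma \ref{lem:lin}(c) to \eqref{f}, with the coupling counted as part of the source. This gives $|\partial_zf_j|\le C_qBc_j^q$. Lemma \ref{lem:lin}(b) applied to \eqref{Y} gives $\partial_zY_j\ge c_j/(CB^2)$. Therefore
\begin{equation}\label{crude}
\partial_x\cV\varphi_q\le C_qB^3x^{q-1}.
\end{equation}

Fix $x>0$, $L\ge1$ and $n\ge1$. For all $c>0$,
\[
\frac{U_k'(c)}{U_k'(x)}\le L^R\,\frac{U_j'(c)}{U_j'(x)}+L^{-n}\Big[\Big(\frac cx\Big)^n+\Big(\frac cx\Big)^{-n-R}\Big].
\]
Indeed, by \eqref{doubling} the first term on the right suffices on $[x/L,Lx]$, and the second suffices elsewhere. Now apply \eqref{order}. The discount factors are comparable to $1$, and $v^j_x(t,x,j)\le CU_j'(x)$ by \eqref{AM}. With \eqref{crude} we obtain
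\[
v^k_x(t,x,j)\le\big(CL^R+C_nB^3L^{-n}\big)U_k'(x).
\]
By \eqref{cupper} and the definition of $\Phi$, it follows that $B\le CL^R+C_nB^3L^{-n}$. Take $n=6R$ and $L=B^{1/(2R)}$. Then $B\le CB^{1/2}$, which proves \eqref{goal}.

\medskip\noindent{\bf Step 8. Case (iv).}
Solve \eqref{ode} backward from $T$, as long as all components are positive and finite. For $k=i$ the terms containing $\ell_i$ add up to $(1-\gamma_i)\ell_i^{\gamma_i}\ge0$. Thus $-\dot g^i_i\ge-Cg^i_i$, and $\ell_i\le C$. It follows that $-\dot g^k_i\ge-Cg^k_i$ for all $k,i$. So all components are bounded away from zero.

Let $A(t)=\max_{k,i}(g^k_i)^{1/(1-\gamma_k)}$. Then $1/\ell_i\le A$, and $\ell_i^{\gamma_k}=\ell_i\,\ell_i^{\gamma_k-1}\le CA^{1-\gamma_k}$. At a maximizing pair $(k,i)$ we get $-\dot g^k_i\le Cg^k_i$. Hence $-\dot A\le CA$ almost everywhere, and the solution exists on $[0,T]$.

If $\gamma_k\ne0$, set $v^k=g^k_ix^{\gamma_k}/\gamma_k$. If $\gamma_k=0$, set $v^k=g^k_i\log x+l^k_i(t)$; then \eqref{sys} reduces to a linear system of ordinary differential equations for $l^k$. We have $Z_i=(1-\gamma_i)\log x-\log g^i_i$, and $\beta_i$ depends only on time. All claims follow by substitution.\qed

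\subsection*{B\quad Proof of Theorem \ref{main}}

Uniqueness will follow from the next lemma. Note that $1+q$ may vanish in it.

\begin{lemma}\label{lem:occ}
Let $h\le T$. Let $\theta$ be deterministic and continuous with $|\theta|\asymp1$, and let $\beta(s,z)$ be bounded, Borel and uniformly Lipschitz in $z$. Suppose that $\xi(0)=\bar\xi(0)=0$ and
\[
d\bar\xi=\beta(s,\bar\xi)\,ds+\theta\,dW,\qquad d\xi=(\beta(s,\xi)+p)\,ds+\theta(1+q)\,dW,
\]
where $p,q$ are bounded and progressively measurable. Suppose also that $\E[\int_\tau^h(p^2+q^2)ds\mid\mathcal F_\tau]\le D^2$ for every stopping time $\tau\le h$. Then, for $m\ge0$ and every Borel function $\eta$ with $|\eta(s,z)|\le e^{m|z|}$,
\[
\Big|\E\int_0^h\big[\eta(s,\xi(s))-\eta(s,\bar\xi(s))\big]ds\Big|\le CD .
\]
The constant depends only on $T$, $m$ and the bounds assumed on $\theta,\beta,p,q$.
\end{lemma}

\begin{proof}
Put $n=2m+1$, $\chi(z)=\cosh(nz)$, $a=\theta^2/2$ and $\Lambda=e^{2n(|\xi|+|\bar\xi|)}$. Integrate by parts against the running maximum of $\Lambda$ and use the conditional bound. This gives
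\begin{equation}\label{bmo}
\E\int_0^h\Lambda\,(p^2+q^2)\,ds\le D^2\,\E\sup_s\Lambda(s)\le CD^2 .
\end{equation}
Let $d=|\xi-\bar\xi|$. Apply It\^o's formula to the four processes $(\xi-\bar\xi)^2e^{\pm2n\xi\pm2n\bar\xi}$. Their drifts are at most $C\Lambda(d^2+p^2+q^2)$. By \eqref{bmo} and Gronwall's inequality,
\begin{equation}\label{couple}
\E[\Lambda(s)d(s)^2]\le CD^2 .
\end{equation}

Let $\phi$ be a smooth probability density supported in $[-\epsilon,\epsilon]$, where $\epsilon\le1$. Define functions of $(s,z)$ by
\[
\nu=\E\phi(z-\xi),\quad\bar\nu=\E\phi(z-\bar\xi),\quad Q=\E[(1+q)^2\phi(z-\xi)],\quad\psi=\E[(p^2+q^2)\phi(z-\xi)],
\]
and $G=\int_{-\infty}^z(\nu-\bar\nu)$. They have Gaussian tails in $z$, which justifies the integrations by parts below. We have $|G|\le1$. Since $\beta$ is bounded, the Gaussian upper bound for the density of $\bar\xi$ gives $\bar\nu\le Cs^{-1/2}$. Minkowski's inequality gives $|\sqrt Q-\sqrt\nu|\le\sqrt\psi$, and hence $|Q-\nu|\le C\sqrt{\nu\psi}$.

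We first bound $\mathcal G(s)=\int\chi G^2dz$. Let $y$ be $\bar\xi(s)$ plus an independent variable with density $\phi$. Then $|G(s,z)|\le\PP(|y-z|\le d)$. Take an independent copy $(y',d')$ of $(y,d)$ and distinguish which of $d,d'$ is larger. We obtain
\[
G^2\le2\,\PP(|y-z|\le d,\ |y'-z|\le d)\le Cs^{-1/2}\,\E\big[d\,\mathbf 1_{\{|y-z|\le d\}}\big].
\]
Integrating against $\chi$ and using \eqref{couple},
\begin{equation}\label{Gbound}
\mathcal G(s)\le Cs^{-1/2}D^2 .
\end{equation}

Next, It\^o's formula gives
\[
G_s=a(Q-\bar\nu)_z-\beta G_z+\mathcal R,\qquad|\mathcal R|\le\sqrt{\nu\psi}+C\epsilon(\nu+\bar\nu).
\]
Multiply by $2\chi G$ and integrate in $z$:
\[
\mathcal G'+2a\int\chi(\nu-\bar\nu)(Q-\bar\nu)=-2a\int\chi'G\,(G_z+Q-\nu)-2\int\chi\beta GG_z+2\int\chi G\mathcal R .
\]
After integration by parts, the terms containing $GG_z$ are at most $C\mathcal G$. The other terms on the right are at most $C\int\chi\psi+C\int\chi G^2\nu+C\epsilon$. Since $\nu=\bar\nu+G_z$,
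\[
\int\chi G^2\nu=\int\chi G^2\bar\nu-\frac13\int\chi'G^3\le Cs^{-1/2}\mathcal G .
\]
On the left we use the identity
\[
(\nu-\bar\nu)(Q-\bar\nu)=\big(\sqrt{\nu Q}-\bar\nu\big)^2-\bar\nu\big(\sqrt Q-\sqrt\nu\big)^2 .
\]
Altogether,
\[
\mathcal G'+2a\int\chi\big(\sqrt{\nu Q}-\bar\nu\big)^2\le Cs^{-1/2}\Big(\mathcal G+\int\chi\psi\Big)+C\epsilon .
\]
Multiply by $s^{3/4}$ and integrate over $[0,h]$. By \eqref{Gbound}, $\int_0^hs^{-1/4}\mathcal G\,ds\le CD^2$. By \eqref{bmo}, $\iint\chi\psi\le CD^2$. Hence
\[
\iint s^{3/4}\chi\big(\sqrt{\nu Q}-\bar\nu\big)^2dz\,ds\le C(D^2+\epsilon).
\]
Finally, $|\nu-\bar\nu|\le|\sqrt{\nu Q}-\bar\nu|+\sqrt{\nu\psi}$, and $s^{-3/4}e^{2m|z|}/\chi$ is integrable on $[0,T]\times\R$. The Cauchy--Schwarz inequality gives
\[
\iint e^{m|z|}|\nu-\bar\nu|\,dz\,ds\le C(D+\sqrt\epsilon).
\]
Letting $\epsilon\to0$ proves the claim for continuous $\eta$ with compact support. This bounds the weighted total variation distance between the two occupation measures, so the claim holds for Borel $\eta$.
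\end{proof}

\noindent{\bf Proof of (a).}
Define
\[
\Gamma^k(t,x,j;u)=H^k(t,x,j;\bar F(t,x,j))-H^k(t,x,j;u).
\]
By \eqref{Fbar} and concavity, for $k=j=i$,
\begin{equation}\label{gap}
\Gamma^i(t,x,i;\pi,c)=\tfrac12\sigma^2|v^i_{xx}|(\pi-\bar F_1)^2+\big[U_i(\bar F_2)+U_i'(\bar F_2)(c-\bar F_2)-U_i(c)\big]\ge0 .
\end{equation}
Let $u$ be admissible. It\^o's formula for Markov-modulated diffusions and \eqref{sys} give
\begin{equation}\label{verif}
v^i(t,x,i)-\Theta^i(t,x,i,u)=\E_t^{x,i}\int_t^Te^{-\rho_i(s-t)}\,\Gamma^i(s,X(s),J(s);u(s))\,ds .
\end{equation}
The local martingales involved are martingales, by \eqref{bounds}, polynomial growth and admissibility. Taking $u=\bar F$ shows that $v^i(t,x,i)=\Theta^i(t,x,i,\bar F)$.

If $u$ follows $\bar F$ whenever $J\ne i$, the integrand in \eqref{verif} is nonnegative. So $\bar F$ is exact. For $u\oplus_\epsilon\bar F$ the integrand vanishes after $t+\epsilon$. Before that time it is bounded in $L^2$, and it can be negative only on $\{J(s)\ne i\}$. This event has probability at most $C\epsilon$. Hence \eqref{verif} is at least $-C\epsilon^{3/2}$, and $\bar F$ is subgame perfect.

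\medskip\noindent{\bf Proof of (b).}
Constants may now depend on $F$. Put
\[
w^k(t,x,i)=\Theta^k(t,x,i,F),\qquad\eta^k=w^k-v^k,\qquad\Delta=|F-\bar F|/x .
\]
The functions $w^k$ and $v^k$ are both values of feedback maps. By \eqref{doubling}, each differs from $\alpha_kU_k$ by at most $C\omega_k$. Thus $\eta^k/\omega_k$ is bounded. Below, $\Gamma^k$ is evaluated at $u=F(t,x,i)$. By \eqref{bounds}, \eqref{gap} and the bounds on the proportions,
\begin{equation}\label{gaps}
|\Gamma^k(t,x,i)|\le C\omega_k(x)\Delta,\qquad\Gamma^i(t,x,i)\ge\omega_i(x)\Delta^2/C .
\end{equation}

Let $X$ and $\bar X$ be the frozen wealth processes of $F$ and $\bar F$ from $(t,x,i)$. For a process $X'$ write
\[
\mathcal I^k(X')=\E\int_t^Te^{-(\rho_k+\lambda_i)(s-t)}\sum_{j\ne i}\lambda_{ij}\eta^k(s,X'(s),j)\,ds .
\]
Apply It\^o's formula to $v^k(s,X(s),i)$ and subtract the result from \eqref{first}. We get
\begin{equation}\label{eta}
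\eta^k(t,x,i)=\mathcal I^k(X)-\E\int_t^Te^{-(\rho_k+\lambda_i)(s-t)}\Gamma^k(s,X(s),i)\,ds .
\end{equation}
Self $i$ may use $\bar F$ until the first jump, with $F$ used afterwards. By \eqref{first} this yields $v^i(t,x,i)+\mathcal I^i(\bar X)$. Since $F$ is exact, $\eta^i(t,x,i)\ge\mathcal I^i(\bar X)$. With \eqref{eta} and \eqref{gaps} this gives
\begin{equation}\label{key}
\E\int_t^T\omega_i(X(s))\,\Delta(s,X(s),i)^2ds\le C\big[\mathcal I^i(X)-\mathcal I^i(\bar X)\big].
\end{equation}

We argue backward in time. Suppose that all $\eta^k$ vanish on $[t_1,T]$, and that $\E\int_t^T\Delta^2ds=0$ for every starting point with $t\ge t_1$. This is true for $t_1=T$. Taking suprema over $k$, $i$, $x$ and $t\in[(t_1-h)^+,t_1]$, define
\[
\delta=\sup\frac{|\eta^k(t,x,i)|}{\omega_k(x)},\qquad D^2=\sup\E\int_t^{t_1}\Delta(s,X(s),i)^2ds .
\]
Both are finite. The constants below do not depend on $h$ or $t_1$.

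Set $\xi=Z_i(s,X(s))$ and $\bar\xi=Z_i(s,\bar X(s))$. By Lemma \ref{lem:value} and It\^o's formula, these processes satisfy the equations of Lemma \ref{lem:occ}, up to a shift of the origin, with $|p|+|q|\le C\Delta$. The strong Markov property of $X$ gives the conditional bound there, with $CD$ in place of $D$. Since $x\partial_xZ_i\asymp1$ and $\partial_tZ_i$ is bounded, there is a constant $m$ with
\[
|\eta^i(s,x',j)|\le C\delta\,\omega_i(x)\,e^{m|Z_i(s,x')-Z_i(t,x)|}\qquad(t\le s\le t_1).
\]
Lemma \ref{lem:occ} thus bounds the right side of \eqref{key} by $C\delta D\,\omega_i(x)$.

Let $\tau$ be the exit time of $X$ from $(x/e,ex)$. Then \eqref{key} gives $\E\int_t^{\tau\wedge t_1}\Delta^2ds\le C\delta D$. The coefficients of $\log X$ are bounded, so $\PP(\tau<t_1)\le1/2$ for small $h$. The strong Markov property yields $D^2\le C\delta D+D^2/2$, that is,
\[
D\le C\delta .
\]
On the other hand, \eqref{eta}, \eqref{gaps} and the Cauchy--Schwarz inequality give
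\[
\delta\le Ch\delta+C\sqrt h\,D .
\]
For a sufficiently small fixed $h$ these two inequalities force $\delta=D=0$. After finitely many steps we reach time $0$.

Thus $F=\bar F$ almost everywhere along the frozen wealth of $F$, from every starting point. Pathwise uniqueness for $\bar F$ gives $X=\bar X$. Pasting at the jumps of $J$ proves (b).

\medskip\noindent{\bf Proof of (c).}
By the Markov property and continuity, the values $w^k$ of $F$ solve \eqref{sys} with $(w,F)$ in place of $(v,\bar F)$. So \eqref{verif} holds for this pair, with $\Gamma^i$ built from $(w,F)$. Let $u$ invest and consume constant proportions of wealth. Apply \eqref{verif} to $u\oplus_\epsilon F$, divide by $\epsilon$, and let $\epsilon\to0$. Subgame perfection gives $\Gamma^i(t,x,i;\pi,c)\ge0$ for all $\pi\in\R$ and $c>0$. As in (a), $F$ is then exact, and (b) applies.\qed

\subsection*{C\quad Proof of Lemma \ref{lem:mono}}

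Case (i) holds, and we use the solution constructed in Steps 1--3 of Appendix A. By Theorem \ref{main}(b) and continuity, the map $\bar F$ does not depend on this choice. Since $e^{-\rho_0(s-t)}\le e^{-\rho_1(s-t)}$ for $s\ge t$, property \eqref{order} gives $v^0_x(t,x,j)\le v^1_x(t,x,j)$ for $j=0,1$.

Consider a point $(t,z)$ with $t<T$ and $Y_0\ge Y_1$. By concavity of $v^i(t,\cdot,i)$,
\[
b_0\le\lambda_0e^zv^1_x(t,Y_0,1)\le\lambda_0,\qquad b_1\ge\lambda_1e^zv^0_x(t,Y_1,0)\ge\lambda_1 .
\]
Let $a=a_0=a_1$ and $\mathcal M=\partial_t+a\partial_z^2+(r-a-\rho_1)\partial_z-r$. At such a point \eqref{Y} gives
\begin{equation}\label{strict}
\mathcal M(Y_0-Y_1)=(\rho_0-\rho_1+\lambda_0-b_0)\,\partial_zY_0+(b_1-\lambda_1)\,\partial_zY_1>0 .
\end{equation}

Take $\Psi=e^{N(T-t)}\cosh((R+1)z)$, with $N$ so large that $\mathcal M\Psi\le0$. Suppose that $Y_0-Y_1-\epsilon\Psi$ is positive somewhere, for some $\epsilon>0$. It is negative at $T$ and for large $|z|$, so it attains a positive maximum at some $t<T$. There $\mathcal M(Y_0-Y_1-\epsilon\Psi)\le0$, contrary to \eqref{strict}. Hence $Y_0\le Y_1$.

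Equality at a point with $t<T$ would be a maximum of $Y_0-Y_1$, which again contradicts \eqref{strict}. So $Y_0<Y_1$ for $t<T$, that is, $Z_0(t,x)>Z_1(t,x)$. Since $\bar F_2(t,x,i)=c_i(Z_i(t,x))$ and $c_0=c_1$ is strictly increasing, the lemma follows.\qed

\end{document}
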